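\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Universal Consensus Error Transformation and a Converse Theorem for PI Cooperative Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which final positions a network can reach exactly, whatever the transients of its agents, if each agent measures only its own state and its consensus error and no messages are exchanged. For $N$ labelled agents with finite-dimensional private data and a common starting time, the answer is every continuous function of the data. We construct finite-dimensional time-invariant local filters whose outputs, once regulated to zero in any manner, force the prescribed limit on every fixed strongly connected digraph with $N$ nodes. These filters are deliberately unstable. We also prove a local converse for smooth filters that settle exponentially under constant consensus signals and have a normally stable ideal closed loop. If every agent has full-rank influence on a consensus value, such filters can realize it if and only if it is a nondegenerate root of a sum of local functions. A nonlinear PI transformation then suffices. For scalar positions these values are locally the minimizers of sums of convex costs. The new transformation yields adaptive controllers for nonlinear agents of any order with matched parametric uncertainty and unknown, non-identical control directions. A time-varying variant covers all agents with known models that are globally asymptotically stabilized at a continuous family of set-points.
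\end{abstract}

\section{Introduction}

A cooperative control law must bring the agents to an agreement, and in most applications it must also bring them to the right one \cite{OFM,RenBeard}. The second requirement is delicate for uncertain physical agents. Their neighbors see actual positions, transients included, and in an ordinary consensus protocol these transients change the final value. The effect is pronounced when the control directions are unknown, because a Nussbaum gain \cite{Nussbaum} may first drive an agent far in the wrong direction.

Consensus with unknown control directions was studied in \cite{Chen14} for identical directions and in \cite{PengYe} for integrators. For nonlinear agents with non-identical directions, Psillakis \cite{Psillakis} introduced the PI consensus error transformation
\begin{equation}\label{PI}
 z_i=x_i-d_i+\rho\int_0^t\xi_i(s)\,ds,\qquad \xi_i:=\sum_j a_{ij}(x_i-x_j),
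\end{equation}
where $\rho>0$ and $d_i$ is a point chosen by agent $i$. It has two remarkable properties. Each agent can regulate its own $z_i$ without regard to the inputs of the others. Moreover, $z\to0$ implies $x_i\to\sum_j\omega_jd_j$, where $\omega$ is the normalized left null vector of the Laplacian, no matter how $z$ tends to zero.

Later work treated switching graphs \cite{WPS} and higher-order agents that use only the outputs of their neighbors \cite{GWang}. Tang \cite{Tang} obtained optimal consensus with unknown control directions on balanced digraphs by exchanging controller states. Gkesoulis, Psillakis and Lagos \cite{OCPI} extended the transformation approach to optimal consensus with relative output measurements. Altafini \cite{Altafini} used a similar insensitivity to vanishing perturbations for private averaging. Where these works prescribe the consensus value, it is an average or the minimizer of a sum. Other functions are computed in \cite{Bauso,Cortes,SH}, but by nodes whose dynamics are assigned exactly. This leaves two questions. Which cooperative tasks can be reduced to independent regulation problems? Is there a reason why PI transformations lead to sums?

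This paper answers the first question for continuous static tasks and gives a local answer to the second.
\begin{enumerate}
\item Every continuous assignment of final positions to finite-dimensional private data is realized by a time-invariant transformation with both properties of \eqref{PI} (Theorem \ref{thm:universal}). The agents need labels, the number $N$ and a common starting time. The graph is fixed and strongly connected, but its edges and weights are unknown.
\item Among smooth transformations with a normally stable ideal closed loop, those whose filters settle, as integrators followed by stable dynamics do, realize exactly the nondegenerate roots of equations $\sum_ig_i(c,d_i)=0$ (Theorem \ref{thm:converse}). This holds near data at which each agent has full-rank influence on the consensus value. Within this class, no amount of memory achieves more than a nonlinear version of \eqref{PI}. Without the settling condition, the rank of a mixed Hessian of the task gives a lower bound on the number of non-convergent filter modes (Theorem \ref{thm:modes}).
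\item Under the assumptions of item 1, every continuous task is solved for agents of arbitrary order with matched parametric uncertainty and unknown control directions (Theorem \ref{thm:adaptive}). A time-varying variant solves it for known nonlinear agents with globally asymptotically stable set-point regulators, without relative degree or minimum phase conditions (Theorem \ref{thm:general}).
\end{enumerate}

Several ingredients come from other fields. Signalling through motion is known in robotics \cite{Dieudonne} and in decentralized control \cite{ParkSahai,ChenGunduz}. Sending a real number by stabilizing an unstable mode is the idea of the Schalkwijk--Kailath code \cite{SK}, as interpreted by Elia \cite{Elia}. Freezing the public signals while varying private data, and bounding information by a Hessian rank, go back at least to Abelson \cite{Abelson}. A structure theorem of a different kind, for linear algorithms that are assumed to minimize a sum, appears in \cite{VSL}. The new step in our construction is to run all rounds of a relay algorithm simultaneously, at decreasing exponential rates, through the single signal $\xi_i$.

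Section \ref{sec:prelim} collects preliminaries and formulates the problem. Section \ref{sec:universal} constructs the universal transformation, and Section \ref{sec:converse} proves the converse results. Controllers are designed in Section \ref{sec:design}. Section \ref{sec:example} works out an example and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}

There are $N\ge2$ agents. The weight $a_{ij}\ge0$ is positive when there is an edge from $j$ to $i$. The Laplacian $L$ is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$ and acts blockwise when the $x_i$ are vectors. For a strongly connected graph there are $\omega_i>0$ with $\sum_i\omega_i=1$ such that
\begin{equation}\label{range}
 \operatorname{range}L=\Big\{w:\ \sum_i\omega_iw_i=0\Big\},
\end{equation}
and $-L$ is Hurwitz on this subspace \cite{RenBeard}. If a shortest path from $j$ to $i\ne j$ has length $k$, then $k\le N-1$ and
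\begin{equation}\label{path}
 (L^k)_{ij}\ne0 .
\end{equation}
Indeed, the nonzero terms of this entry are the products along shortest paths, and all have sign $(-1)^k$.

\subsection{Nussbaum functions}

We use the Nussbaum function $\mathcal N(k)=k^2\cos k$ and the following form of a standard lemma \cite{Nussbaum,YeJiang}.

\begin{lemma}\label{lem:nuss}
Let $b\ne0$, let $\zeta$ be continuous on $[0,t_f)$, and suppose that
$0\le V(t)=V(0)+\int_{\zeta(0)}^{\zeta(t)}(b\mathcal N(k)+1)\,dk$. Then $\zeta$ and $V$ are bounded.
\end{lemma}
\begin{proof}
The integrand has a primitive $bk^2\sin k+O(|k|)$. The right-hand side is therefore negative at some value of $\zeta$ on each side of $\zeta(0)$, and $\zeta(t)$ cannot cross these values.
\end{proof}

\subsection{Normally stable equilibria}

Smooth means $C^\infty$. An equilibrium $\eta^*$ of a smooth vector field with Jacobian $A$ is \emph{normally stable} if $e^{At}$ converges as $t\to\infty$ and the equilibria near $\eta^*$ form a manifold of dimension $\dim\ker A$. This is the usual form of exponential stability in the presence of conserved quantities.

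\begin{lemma}[\cite{Fenichel,PSZ}]\label{lem:phase}
A normally stable equilibrium has an open neighborhood $\Omega$ with the following properties. The solution from each $\eta\in\Omega$ converges exponentially to an equilibrium $\Pi(\eta)$, and the limit map $\Pi$ is smooth. Every equilibrium in $\Omega$ is normally stable, and there $D\Pi=\lim_{t\to\infty}e^{At}$, with $A$ the Jacobian at that point.
\end{lemma}

The stable foliation theorem of \cite{Fenichel} gives each finite order of differentiability near the equilibria. It extends to all of $\Omega$ because $\Pi$ is constant along solutions.

For a square matrix $A$, let $\nu(A)$ be the codimension of the subspace of vectors $v$ for which $e^{At}v$ converges. It equals the number of eigenvalues in the closed right half-plane, counted with multiplicity, minus $\dim\ker A$. Stable modes and simple integrators do not contribute to it.

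\begin{lemma}\label{lem:linear}
If $E(t)\to0$ exponentially, then the solutions of $\dot v=(A+E(t))v$ that converge to a point of $\ker A$ form a subspace of codimension at most $\nu(A)$.
\end{lemma}
\begin{proof}
Let $P_s$ be the spectral projection onto the stable subspace of $A$, and let $P_u=I-P_s$. Then $\|e^{-At}P_u\|$ grows at most polynomially. For large $T$ and any $v_0$ such that $e^{At}v_0$ converges, the equation
\[
 v(t)=e^{A(t-T)}v_0+\int_T^te^{A(t-s)}P_sEv\,ds-\int_t^\infty e^{A(t-s)}P_uEv\,ds
\]
has a unique bounded solution on $[T,\infty)$ by contraction. This function solves the differential equation, and both integrals tend to zero. The map $v_0\mapsto v$ is linear and injective.
\end{proof}

\subsection{Problem formulation}

Agent $i$ has a position $x_i\in\R^p$ and constant private data $d_i\in\R^m$, such as its initial position or the parameters of a cost. Its only information about the other agents is $\xi_i=(Lx)_i$. A \emph{task} is a collection of maps $F_i:\R^{Nm}\to\R^p$, with $F_i$ known to agent $i$. The control objective is
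\begin{equation}\label{objective}
 \lim_{t\to\infty}x_i(t)=F_i(d),\qquad d=(d_1,\dots,d_N),\quad i=1,\dots,N .
\end{equation}
In a \emph{consensus task} all $F_i$ equal one map $F$.

\begin{assumption}\label{as:graph}
The graph is fixed and strongly connected.
\end{assumption}
\begin{assumption}\label{as:labels}
Each agent knows $N$ and its own label $i$. All controllers start at $t=0$.
\end{assumption}

\begin{definition}\label{def:transf}
A \emph{consensus error transformation} is a collection of filters
\begin{equation}\label{filter}
 \dot\eta_i=G_i(\eta_i,x_i,\xi_i),\qquad \eta_i(0)=\eta_i^0(d_i),\qquad z_i=x_i-H_i(\eta_i),
\end{equation}
with $\eta_i$ in an open subset of a finite-dimensional space. It is \emph{smooth} if $G_i,H_i,\eta_i^0$ are smooth. It \emph{realizes} a task on a set of data if, for all data in that set, \eqref{objective} holds along every solution on $[0,\infty)$ for which $x$ is continuous and $z(t)\to0$.
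\end{definition}

The data may be stored in constant components of $\eta_i$. No agent dynamics appear in the definition, and $\dot z_i$ contains no velocity or input of another agent. The transformation \eqref{PI} realizes $F(d)=\sum_j\omega_jd_j$.

\section{Universal Consensus Error Transformation}\label{sec:universal}

Let $p=1$. For $p>1$, one copy of the construction is used for each coordinate.

The integral in \eqref{PI} is the Laplace transform of $\xi_i$ at zero. We use its values at several positive points. These are $L$ times the corresponding transforms of the positions, and each agent can fix the transforms of its own position exactly by keeping unstable filters bounded.

Set $R=N(m+1)$ and $K=(N-1)R$. Choose a common $\lambda>0$ and put
\[
 \lambda_h=(K+2-h)\lambda\ge2\lambda,\qquad h=1,\dots,K .
\]
Let $(\mu_{i1},\dots,\mu_{iR})$ consist of $N$ blocks of length $m+1$, with block $i$ equal to $(1,d_i)$ and all others zero. Each agent generates $\tau=e^{-\lambda t}$ from $\dot\tau=-\lambda\tau$, $\tau(0)=1$, and runs
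\begin{align}
 \dot w_{ih}&=\tau^{K+2-h}\xi_i,& w_{ih}(0)&=0,&&1\le h\le K,\label{w}\\
 \dot e_{ih}&=\lambda_he_{ih}-x_i,& e_{ih}(0)&=\mu_{ih},&&1\le h\le R,\label{e1}\\
 \dot e_{ih}&=\lambda_he_{ih}-x_i+\tau^R\xi_i,& e_{ih}(0)&=0,&&R<h\le K.\label{e2}
\end{align}
Split $(w_{i1},\dots,w_{iK})$ into $N-1$ consecutive groups of length $R$. Denote block $j$ of group $k$ by $(\alpha_{ijk},\beta_{ijk})\in\R\times\R^m$. Agent $i$ estimates $d$ by $\hat d_i=(\hat d_{i1},\dots,\hat d_{iN})$, where
\begin{equation}\label{dhat}
 \hat d_{ii}=d_i,\qquad \hat d_{ij}=\frac{\sum_k\alpha_{ijk}\beta_{ijk}}{\tau+\sum_k\alpha_{ijk}^2}\quad(j\ne i),
\end{equation}
and estimates its target by
\begin{equation}\label{Fhat}
 \hat F_i=\frac{F_i(\hat d_i)}{\sqrt{1+\tau^2F_i(\hat d_i)^2}} .
\end{equation}
The state space is the open set on which the denominators in \eqref{dhat} are positive.

Finally, agent $i$ chooses an integer $n\ge1$ and a real monic polynomial $\Delta$ of degree $K+n$ whose roots have real part less than $-\lambda$. These choices may differ between agents. With $\Delta_0(s)=\prod_h(s-\lambda_h)$, write
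\begin{equation}\label{fractions}
 \frac{\Delta(s)}{\Delta_0(s)}=q(s)+\sum_{h=1}^K\frac{\rho_h}{s-\lambda_h},\qquad \rho_0=\frac{\Delta(0)}{\Delta_0(0)},
\end{equation}
where $q$ is monic of degree $n$. The new error variable is
\begin{equation}\label{z}
 z_i=x_i-r_i,\qquad q\Big(\frac{d}{dt}\Big)r_i=\sum_{h=1}^K\rho_he_{ih}+\rho_0\hat F_i ,
\end{equation}
with zero initial conditions for $r_i,\dots,r_i^{(n-1)}$. Thus $r_i,\dots,r_i^{(n)}$ are known functions of the filter state.

\begin{theorem}\label{thm:universal}
Let Assumptions \ref{as:graph}--\ref{as:labels} hold and let the maps $F_i$ be continuous. Let $d$ be arbitrary and let $x$ be continuous on $[0,t_f)$, $t_f\le\infty$. The transformation \eqref{w}--\eqref{z} has the following properties.
\begin{description}
\item[i)] If $z$ is bounded, then $x$, $\hat F$ and all filter states are bounded.
\item[ii)] If $t_f=\infty$ and $z(t)\to0$, then $x_i(t)\to F_i(d)$ for all $i$.
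\item[iii)] If in addition the $F_i$ are locally Lipschitz and $z(t)=O(e^{-\lambda t})$, then $x_i(t)-F_i(d)=O(e^{-\lambda t})$.
\end{description}
\end{theorem}

\begin{proof}
\emph{Step 1: a growth bound.} Stack the variables $e_{ih},r_i,\dots,r_i^{(n-1)}$ of all agents into $\sigma$. Substituting $x_i=r_i+z_i$ in \eqref{e1}--\eqref{e2} gives
\begin{equation}\label{sigma}
 \dot\sigma=A_0\sigma+B_1\hat F+B_2z+\tau^RB_3\xi,\qquad \xi=L(r+z),
\end{equation}
with constant matrices. The matrix $A_0$ is block diagonal. By \eqref{fractions}, the block of each agent has characteristic polynomial $\Delta$, and the transfer function from $\hat F_i$ to $r_i$ is $\rho_0\Delta_0/\Delta$, which equals one at $s=0$.

The term $\tau^RB_3Lr$ perturbs the Hurwitz matrix $A_0$ by an integrable matrix function. By Gronwall's inequality the perturbed system is uniformly exponentially stable. Also, \eqref{Fhat} gives $|\hat F_i|\le e^{\lambda t}$. For bounded $z$ it follows that
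\begin{equation}\label{growth}
 \|\sigma(t)\|+\|x(t)\|+\|\xi(t)\|\le c_0e^{\lambda t}
\end{equation}
for some $c_0$. This proves i) when $t_f<\infty$. From now on let $t_f=\infty$ and let $z$ be bounded.

\emph{Step 2: exact relaying.} Since $\lambda_h\ge2\lambda$, the integrals
\[
 X_{ih}=\int_0^\infty e^{-\lambda_hs}x_i(s)\,ds
\]
exist. By \eqref{w} and \eqref{growth},
\begin{equation}\label{wlimit}
 w_{ih}(t)=\sum_jL_{ij}X_{jh}+O(e^{-\lambda t}).
\end{equation}
For $h>R$ define $\mu_{ih}(t)=w_{i,h-R}(t)$. Because $\lambda_{h-R}=\lambda_h+R\lambda$, equations \eqref{w}--\eqref{e2} give, for every $h$,
\[
 e^{-\lambda_ht}e_{ih}(t)=\mu_{ih}(t)-\int_0^te^{-\lambda_hs}x_i(s)\,ds .
\]
The left-hand side tends to zero by \eqref{growth}. Hence $X_{ih}=\mu_{ih}$ for $h\le R$, and $X_{ih}=w_{i,h-R}(\infty)$ for $h>R$. Induction on $k$ in \eqref{wlimit} now yields
\begin{equation}\label{blocks}
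 (\alpha_{ijk},\beta_{ijk})(t)=(L^k)_{ij}\,(1,d_j)+O(e^{-\lambda t}),\qquad k=1,\dots,N-1 .
\end{equation}

\emph{Step 3: convergence.} By \eqref{path}, each denominator in \eqref{dhat} has a positive limit. Therefore $\hat d_i=d+O(e^{-\lambda t})$ and $\hat F_i\to F_i(d)$. In particular $\hat F$ is bounded, so the argument of Step 1 shows that $\sigma$, $x$ and $\xi$ are bounded. This completes i).

If $z\to0$, the last two terms of \eqref{sigma} tend to zero. The unit static gain then gives $r_i\to F_i(d)$, which proves ii). Under the hypotheses of iii), the signals $\hat F_i-F_i(d)$, $z$ and $\tau^R\xi$ are all $O(e^{-\lambda t})$, and the eigenvalues of $A_0$ lie to the left of $-\lambda$. This proves iii).
\end{proof}

\begin{remark}\label{rem:graphs}
The proof also covers arbitrary fixed digraphs. If there is no path from $j$ to $i$, then \eqref{blocks} gives $\alpha_{ijk},\beta_{ijk}=O(\tau)$, so $\hat d_{ij}\to0$. Thus \eqref{objective} holds whenever each $F_i$ depends only on $d_i$ and on the data of agents with a path to $i$. No controller can do more, since other data cannot influence agent $i$.
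\end{remark}

\begin{remark}
The exponent in iii) does not depend on the graph, but the constants do. Each filter has $O(N^2m)$ states for fixed $n$, and its transients may be very large. The theorem concerns what can be realized and makes no claim of good numerical conditioning.
\end{remark}

\section{A Converse Theorem for PI Transformations}\label{sec:converse}

The filters \eqref{e1}--\eqref{e2} are unstable when considered alone. We now determine what can be achieved by filters that come to rest. In this section $p$ is arbitrary, Assumption \ref{as:graph} holds, and $F$ is a consensus task. The filters may be designed with full knowledge of the graph.

Setting $z=0$ in \eqref{filter} gives the \emph{ideal closed loop}
\begin{equation}\label{ideal}
 \dot\eta=G_c(\eta):=G\big(\eta,H(\eta),LH(\eta)\big).
\end{equation}

\begin{definition}\label{def:settling}
Let a smooth transformation realize $F$ near $d^*$, and put $c^*=F(d^*)$. It is \emph{regular} at $d^*$ if the solution of \eqref{ideal} from $\eta^0(d^*)$ converges to a normally stable equilibrium $\eta^*$. A regular transformation is \emph{settling} at $d^*$ if, for each $i$, the point $(\eta_i^*,c^*)$ is a normally stable equilibrium of
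\begin{equation}\label{frozen}
 \dot\eta_i=G_i(\eta_i,c,0),\qquad\dot c=0 .
\end{equation}
\end{definition}

The settling condition says that a filter comes to rest exponentially when the positions rest at a consensus. It holds for any number of integrators of $\xi_i$ followed by nonlinear dynamics with a Hurwitz linearization.

\begin{remark}\label{rem:regular}
For smooth $F$, the transformation of Section \ref{sec:universal} is regular at every $d$. The proof of Theorem \ref{thm:universal} shows that its ideal closed loop converges to a point of the state space. The equilibria have $\tau=0$ at every agent, arbitrary $(w,d)$, and $\sigma=-A_0^{-1}B_1\hat F$. At such a point the rows of the Jacobian belonging to $(w,d)$ vanish. The block belonging to $(\tau,\sigma)$ is triangular with diagonal blocks $-\lambda I$ and $A_0$. This is normal stability. Regularity alone therefore puts no restriction on a smooth task.
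\end{remark}

\begin{theorem}\label{thm:converse}
Let $F$ be smooth near $d^*$, with $\rank\partial F/\partial d_i=p$ at $d^*$ for every $i$. On any strongly connected graph the following are equivalent.
\begin{description}
\item[a)] $F$ is realized near $d^*$ by a smooth transformation that is regular and settling at $d^*$.
\item[b)] There are smooth $\R^p$-valued maps $g_i(c,d_i)$, defined near $(c^*,d_i^*)$, such that $\sum_i\partial g_i/\partial c$ is invertible at $(c^*,d^*)$ and
\begin{equation}\label{sumrule}
 \sum_{i=1}^Ng_i(F(d),d_i)=0\quad\text{for all $d$ near $d^*$.}
\end{equation}
\item[c)] $F$ is realized near $d^*$ by a smooth nonlinear PI transformation
$z_i=x_i-H_i\big(\int_0^t\xi_i\,ds,\ d_i\big)$ that is regular and settling at $d^*$.
\end{description}
For $p=1$, these conditions hold if and only if, for $d$ near $d^*$, $F(d)$ minimizes $\sum_if_i(c,d_i)$ on an open interval about $c^*$, for some smooth $f_i$ with $\partial^2f_i/\partial c^2>0$.
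\end{theorem}

The proof rests on one observation. Since $z$ is only required to vanish asymptotically, any motion on a finite interval is an admissible transient, and the limit must be insensitive to all such motions.

Fix a smooth transformation that realizes $F$ near $d^*$ and is regular at $d^*$. Let $\Pi$ and $\Omega$ be given by Lemma \ref{lem:phase} for \eqref{ideal}, and put $C(\eta)=H_1(\Pi_1(\eta))$. Let $\mathcal R(d)$ be the closure of the set of states that \eqref{filter} reaches from $\eta^0(d)$ in finite time under continuous signals $x$.

\begin{lemma}\label{lem:reach}
For $d$ near $d^*$, the set $\mathcal R(d)$ is forward invariant under \eqref{filter} for every continuous $x$. Moreover $H(\Pi(\eta))=\one\otimes F(d)$ for all $\eta\in\mathcal R(d)\cap\Omega$.
\end{lemma}
\begin{proof}
Two continuous signals can be joined by interpolating over an arbitrarily short interval. Invariance then follows from continuous dependence of solutions.

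Let $\eta(T)\in\Omega$ be reached at time $T$. Continue with $x=H(\eta)+z$, where $z$ goes linearly from $z(T)$ to zero on $[T,T+\varepsilon]$ and stays zero afterwards. For small $\varepsilon$, the signal $x$ is continuous and tends to $H(\Pi(\eta(T+\varepsilon)))$. By Definition \ref{def:transf} this limit is $\one\otimes F(d)$. Let $\varepsilon\to0$ and pass to the closure.
\end{proof}

Let $\bar\eta(t)$ be the solution of \eqref{ideal} for the data $d^*$, and let $\bar x=H(\bar\eta)$. Denote by $\eta_i(t;d_i)$ the state of filter $i$ when it starts from $\eta_i^0(d_i)$ but is driven by the fixed signals $\bar x_i$ and $(L\bar x)_i$. For each large $T$, Lemma \ref{lem:reach} gives
\begin{equation}\label{product}
 H\Big(\Pi\big(\eta_1(T;d_1),\dots,\eta_N(T;d_N)\big)\Big)=\one\otimes F(d)
\end{equation}
on a neighborhood of $d^*$, which may depend on $T$.

Write $A_i,B_i^x,B_i$ for the derivatives of $G_i$ with respect to its three arguments at $(\eta_i^*,c^*,0)$, and put $H_i'=DH_i(\eta_i^*)$. The same symbols without a subscript denote block diagonal matrices. The Jacobian of \eqref{ideal} at $\eta^*$ is
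\[
 A_c=A+(B^x+BL)H',\qquad\text{and we put}\quad P_c=\lim_{t\to\infty}e^{A_ct}=D\Pi(\eta^*).
\]
In particular,
\begin{equation}\label{silent}
 AY=0,\ H'Y=0\quad\Longrightarrow\quad A_cY=0,\ P_cY=Y,\ H'P_cY=0 .
\end{equation}
The matrix $J_i(t)=\partial\eta_i(t;d_i^*)/\partial d_i$ solves a linear equation whose coefficient tends to $A_i$ exponentially, so Lemma \ref{lem:linear} applies to it.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The implication c)$\Rightarrow$a) is trivial. Steps 1--3 prove a)$\Rightarrow$b), and Step 4 proves b)$\Rightarrow$c).

\emph{Step 1: slow motions.} Let $Z_i$ be the manifold of equilibria of \eqref{frozen} near $(\eta_i^*,c^*)$, and let $(\eta_i,c)\mapsto(\pi_i(\eta_i,c),c)$ be the limit map. In this step, evaluate $A_i,B_i^x,B_i$ at a variable point of $Z_i$. By Lemma \ref{lem:phase}, the exponential of
$t\left[\begin{smallmatrix}A_i&B_i^x\\0&0\end{smallmatrix}\right]$
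converges. Hence $P_i:=\lim e^{A_it}=\partial\pi_i/\partial\eta_i$ exists. Multiplying the upper right block of this exponential by $P_i$ gives $tP_iB_i^x$, so
\begin{equation}\label{own}
 P_iB_i^x=0 .
\end{equation}
Put $\kappa_i=P_iB_i$. For $w_i\in\R^p$ we have $\kappa_iw_i\in\ker A_i$, so $(\kappa_iw_i,0)$ is a smooth vector field tangent to $Z_i$. For small $w_i$, let $\Phi_i^{w_i}$ be its time-one map, acting on $\eta_i$ with $c$ fixed.

We claim that, for $(\eta_i,c)\in Z_i$ near $(\eta_i^*,c^*)$ and small $w_i$,
\begin{equation}\label{slow}
 \eta\in\mathcal R(d),\quad\sum_i\omega_iw_i=0\quad\Longrightarrow\quad\big(\Phi_i^{w_i}(\eta_i)\big)_i\in\mathcal R(d).
\end{equation}
By \eqref{range}, choose $y$ with $Ly=w$. Apply $x=\one\otimes c+y/k$ for one unit of time. Then apply $x=\one\otimes c$ and pass to the limit in time. This cycle preserves $\mathcal R(d)$ and returns each filter to $Z_i$, with the same $c$. Since $P_ie^{A_it}=P_i$, it sends $\eta_i$ to
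\[
 \eta_i+\tfrac1kP_i(B_i^xy_i+B_iw_i)+O(k^{-2})=\eta_i+\tfrac1k\kappa_iw_i+O(k^{-2}),
\]
uniformly on compact sets. Repeating the cycle $k$ times is an Euler approximation of $\Phi_i^{w_i}$. Letting $k\to\infty$ proves \eqref{slow}.

\emph{Step 2: two invertible matrices.} All matrices are again evaluated at $\eta^*$. Since $\nu(A_i)=0$, Lemma \ref{lem:linear} gives $J_i(t)\to J_i$ with $A_iJ_i=0$. Differentiating \eqref{product} at $d^*$ and letting $T\to\infty$ gives
\begin{equation}\label{first}
 H'P_cJ=\one\otimes DF .
\end{equation}
By \eqref{silent} and \eqref{first}, the kernel of $H_i'J_i$ lies in that of $\partial F/\partial d_i$. Hence $H_i'J_i$ has rank $p$.

We first show that $H_i'\kappa_i$ is invertible. Given $v_i\in\R^m$, the rank assumption lets us choose the other blocks of $v$ so that $DFv=0$. The function $Y(t)=e^{A_ct}Jv$ converges exponentially to some $Y^\infty\in\ker A_c$. By \eqref{first} we have $H'Y^\infty=0$, and therefore $AY^\infty=0$. By \eqref{own},
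\[
 \tfrac{d}{dt}P_iY_i=\kappa_i(LH'Y)_i .
\]
Integration gives $Y_i^\infty=J_iv_i+\kappa_iw_i$ for some $w_i$. Applying $H_i'$ yields $H_i'J_iv_i=-H_i'\kappa_iw_i$. Since $H_i'J_i$ is onto, so is the square matrix $H_i'\kappa_i$.

Next define the $p\times p$ matrix $\Lambda_0$ by $\Lambda_0s=DC(\eta^*)(\kappa_is)_i$. Given any $v$, define $w_i$ by $H_i'\kappa_iw_i=H_i'J_iv_i$. Then \eqref{silent} and \eqref{first} give
\[
 DFv=DC(\eta^*)Jv=DC(\eta^*)(\kappa_iw_i)_i .
\]
As $\eta^*\in\mathcal R(d^*)$, Lemma \ref{lem:reach} and \eqref{slow} show that the last expression vanishes whenever $\sum_i\omega_iw_i=0$. It therefore equals $\Lambda_0\sum_i\omega_iw_i$. Since $DF$ is onto, $\Lambda_0$ is invertible.

\emph{Step 3: the sum equation.} By the implicit function theorem and the invertibility of $H_i'\kappa_i$, there is a smooth map $\gamma_i$ on $Z_i$ near $(\eta_i^*,c^*)$, vanishing at that point, such that
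\[
 H_i\big(\Phi_i^{\gamma_i(\eta_i,c)}(\eta_i)\big)=c .
\]
For $(\eta_i,c)\in Z_i$, $i=1,\dots,N$, and small $s\in\R^p$, put
\[
 \Theta(\eta,c,s)=C\Big(\big(\Phi_i^{\gamma_i(\eta_i,c)-s}(\eta_i)\big)_i\Big).
\]
When $s=0$, the argument of $C$ is an equilibrium of \eqref{ideal} with all positions equal to $c$. Thus $\Theta(\eta,c,0)=c$. Also $\partial\Theta/\partial s=-\Lambda_0$ at $(\eta^*,c^*,0)$. Integrating this derivative along the segment from $0$ to $s$ gives
\[
 \Theta(\eta,c,s)=c-\Lambda(\eta,c,s)\,s,
\]
where $\Lambda$ is smooth and invertible near $(\eta^*,c^*,0)$.

Fix $T$ so large that $\bar\eta(T)$ is close enough to $\eta^*$ for these local constructions to apply. For $(c,d)$ near $(c^*,d^*)$ define
\[
 \hat\eta_i=\pi_i\big(\eta_i(T;d_i),c\big),\qquad g_i(c,d_i)=\omega_i\gamma_i(\hat\eta_i,c),\qquad s=\sum_ig_i(c,d_i).
\]
The state $\hat\eta$ belongs to $\mathcal R(d)$, because it is the limit obtained by applying $\bar x$ on $[0,T]$ and $\one\otimes c$ afterwards. Furthermore $\sum_i\omega_i(\gamma_i(\hat\eta_i,c)-s)=0$. By \eqref{slow} and Lemma \ref{lem:reach}, $\Theta(\hat\eta,c,s)=F(d)$. That is,
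\[
 \sum_ig_i(c,d_i)=\Lambda(\hat\eta,c,s)^{-1}\big(c-F(d)\big).
\]
At $c=F(d)$ the left-hand side vanishes, and its derivative in $c$ is the invertible matrix $\Lambda^{-1}$. This proves b).

\emph{Step 4: the PI realization.} Multiply all $g_i$ by one invertible matrix, and add to them affine functions of $c$ that sum to zero. In this way we arrange that $g_i=0$ and $\partial g_i/\partial c=\omega_iI$ at $(c^*,d_i^*)$. The equation $w_i=-g_i(c,d_i)/\omega_i$ then has the local solution
\[
 c=H_i(w_i,d_i):=c^*-w_i+\varepsilon_i(w_i,d_i),
\]
where $\varepsilon_i$ and $\partial\varepsilon_i/\partial w_i$ vanish at $(0,d_i^*)$. Multiply $\varepsilon_i$ by a fixed smooth cutoff function of $w_i/\delta$ that equals one near zero. For small $\delta$, and then for $d$ close enough to $d^*$, the global Lipschitz constant of $\varepsilon_i$ in $w_i$ is as small as we wish.

With $w_i=\int_0^t\xi_i\,ds$ and $z_i=x_i-H_i(w_i,d_i)$ we obtain
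\[
 \dot w=-Lw+L\varepsilon(w,d)+Lz
\]
on the subspace \eqref{range}. By \eqref{sumrule}, the point $w_i^d=-g_i(F(d),d_i)/\omega_i$ lies in this subspace. For $d$ near $d^*$ it satisfies $H_i(w_i^d,d_i)=F(d)$, so it is an equilibrium when $z=0$. A quadratic Lyapunov function for $-L$ on \eqref{range} shows that $w-w^d$ is input-to-state stable with respect to $z$. Thus $z\to0$ implies $w\to w^d$ and $x_i\to F(d)$.

In the variables $(w,d)$, the equilibria of the ideal closed loop near $(0,d^*)$ are parametrized by $d$ and the common position. The Jacobian there is
$\left[\begin{smallmatrix}-L&L\,\partial H/\partial d\\0&0\end{smallmatrix}\right]$.
Its exponential converges and its kernel has dimension $Nm+p$, so the transformation is regular. It is settling because the right-hand side of \eqref{frozen} vanishes identically. This proves c).

Finally let $p=1$. After the normalization in Step 4, primitives $f_i$ of $g_i$ with respect to $c$ have positive second derivatives near $(c^*,d_i^*)$, and \eqref{sumrule} is the optimality condition for their sum. Conversely, given the $f_i$, take $g_i=\partial f_i/\partial c$.
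\end{proof}

\begin{remark}
On a directed ring, the pair $(x_i,\xi_i)$ determines the position of the only neighbor. Hence separate measurements of all neighbors' positions do not remove restriction b) for a task that must be realizable on every strongly connected graph.
\end{remark}

The next theorem drops the settling condition and counts the modes that a task requires.

\begin{theorem}\label{thm:modes}
Let a smooth transformation realize the consensus task $F$ near $d^*$ and be regular at $d^*$. For every scalar component $f$ of $F$ and every partition of the agents into two sets $S$ and $S'$,
\[
 \sum_{i=1}^N\nu(A_i)\ \ge\ \rank\frac{\partial^2f}{\partial d_S\,\partial d_{S'}}(d^*)-Np .
\]
\end{theorem}
\begin{proof}
The map $F$ is smooth near $d^*$ by \eqref{product}. Let $V_i$ be the space of $v\in\R^m$ such that $J_i(t)v$ converges to a point of $\ker A_i\cap\ker H_i'$. By Lemma \ref{lem:linear}, its codimension is at most $\nu(A_i)+p$.

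Take $v\in V_i$ and $\tilde v\in V_j$ with $i\ne j$. Let $Y$ and $\tilde Y$ be the corresponding limits, extended by zero in the other blocks. The argument of $\Pi$ in \eqref{product} has no mixed derivative in $d_i$ and $d_j$. Differentiating twice and letting $T\to\infty$ therefore gives
\[
 D^2F(d^*)(v,\tilde v)=D^2C(\eta^*)(Y,\tilde Y).
\]
The vectors $Y$ and $\tilde Y$ belong to different filters, and neither changes $H$ to first order. The chain rule applied to \eqref{ideal} thus gives $D^2H(Y,\tilde Y)=0$ and $D^2G_c(Y,\tilde Y)=0$.

By \eqref{silent}, both vectors are tangent to the manifold of equilibria. Take a two-parameter family of equilibria through $\eta^*$ with these tangents, and let $W$ be its mixed derivative. Differentiating $G_c=0$ along the family gives $A_cW=0$, so $P_cW=W$. Differentiating $\Pi(\eta)=\eta$ along it gives $D^2\Pi(Y,\tilde Y)+P_cW=W$. Hence $D^2\Pi(Y,\tilde Y)=0$, and so $D^2C(Y,\tilde Y)=0$.

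The mixed Hessian therefore vanishes on the product of $\bigoplus_{i\in S}V_i$ and $\bigoplus_{j\in S'}V_j$. Its rank is at most the sum of their codimensions.
\end{proof}

\begin{remark}
For $F=d_1^Td_2$ the bound is $m-N$. For fixed $N$, the linear growth in $m$ of the number of non-convergent modes in Section \ref{sec:universal} is thus unavoidable for regular smooth transformations.
\end{remark}

\section{Distributed Control Design}\label{sec:design}

In this section $p=1$ and the maps $F_i$ are arbitrary continuous functions. Subsection \ref{sub:adaptive} regulates the variables \eqref{z} for uncertain agents. Subsection \ref{sub:general} treats agents that can reach set-points but may be unable to follow a moving reference.

\subsection{Agents with Unknown Control Directions}\label{sub:adaptive}

Consider agents of orders $n_i\ge1$,
\begin{equation}\label{agents}
 x_i^{(n_i)}=b_iu_i+\theta_i^T\phi_i\big(x_i,\dots,x_i^{(n_i-1)}\big).
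\end{equation}
The functions $\phi_i$ are known and locally Lipschitz. The constants $\theta_i$ and $b_i\ne0$ are unknown, and the signs of the $b_i$ may differ. Each agent measures its own state. The orders one and two are the models of \cite{Psillakis}, and we use the same type of regulator.

Take $n=n_i$ in \eqref{z} and let $s_i=(\frac{d}{dt}+1)^{n_i-1}z_i$. Then
\[
 \dot s_i=b_iu_i+\theta_i^T\phi_i+\psi_i,\qquad
 \psi_i=-r_i^{(n_i)}+\sum_{l=0}^{n_i-2}\binom{n_i-1}{l}z_i^{(l+1)} .
\]
Both $s_i$ and $\psi_i$ are known functions of the states of agent $i$ and its filter. With $v_i=s_i+\hat\theta_i^T\phi_i+\psi_i$, choose
\begin{equation}\label{control}
 u_i=\mathcal N(\zeta_i)v_i,\qquad\dot\zeta_i=s_iv_i,\qquad\dot{\hat\theta}_i=s_i\phi_i .
\end{equation}
The closed loop has a continuous right-hand side. Along any maximal solution, defined on $[0,t_f)$, the function
\[
 V_i=\tfrac12s_i^2+\tfrac12\|\hat\theta_i-\theta_i\|^2+\int_0^ts_i^2\,dt'
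\]
satisfies $\dot V_i=(b_i\mathcal N(\zeta_i)+1)\dot\zeta_i$. By Lemma \ref{lem:nuss}, the signals $\zeta_i,s_i,\hat\theta_i$ are bounded and $s_i$ is square integrable. Hence $z_i,\dots,z_i^{(n_i-1)}$ are bounded.

Theorem \ref{thm:universal} i) now bounds the filter states and $\hat F_i$, and with them the agent states, $\psi_i$ and $u_i$. Since $\tau$ stays away from zero on finite intervals, $t_f=\infty$. The derivative $\dot s_i$ is bounded, so Barbalat's lemma gives $s_i\to0$ and therefore $z_i\to0$. Theorem \ref{thm:universal} ii) yields the following result.

\begin{theorem}\label{thm:adaptive}
Let the agents \eqref{agents} satisfy Assumptions \ref{as:graph}--\ref{as:labels}, and let the task be continuous. Under the time-invariant controllers \eqref{w}--\eqref{z}, \eqref{control}, for all data and all initial agent states, every closed-loop signal is bounded and $x_i(t)\to F_i(d)$ for all $i$.
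\end{theorem}

\subsection{Agents with Set-Point Regulators}\label{sub:general}

Let agent $i$, together with a local regulator with set-point $r_i$, be described by
\begin{equation}\label{general}
 \dot\chi_i=\mathsf f_i(\chi_i,r_i),\qquad x_i=\mathsf h_i(\chi_i),
\end{equation}
where $\chi_i$ is finite-dimensional, $\mathsf f_i$ is locally Lipschitz and $\mathsf h_i$ is continuous.

\begin{assumption}\label{as:regulator}
For each constant $r\in\R$, system \eqref{general} has a globally asymptotically stable equilibrium $\chi_i^*(r)$. It is continuous in $r$ and satisfies $\mathsf h_i(\chi_i^*(r))=r$. Agent $i$ knows its own model and measures $\chi_i$.
\end{assumption}

Stability is then uniform for $r$ in bounded sets. Indeed, a small sublevel set of a converse Lyapunov function for the set-point $r_0$ remains invariant for all nearby $r$, and it contains a fixed ball about $\chi_i^*(r)$. A finite cover gives the claim. By continuous dependence and compactness, solutions are also uniformly bounded and uniformly convergent for $(\chi_i(0),r)$ in compact sets.

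Call an integer $M\in[1,k]$ \emph{admissible for $k$} if the following holds. Whenever $|r|,|r'|\le M+1$ and $\|\chi_i(0)-\chi_i^*(r')\|\le1$, the solution with set-point $r$ satisfies
\begin{equation}\label{admissible}
 \|\chi_i(T)-\chi_i^*(r)\|\le\frac1M,\qquad\Big|\frac1T\int_0^Tx_i\,dt-r\Big|\le\frac1M\qquad\text{for all }T\ge k .
\end{equation}
Let $M_i(k)$ be the largest admissible integer, or zero if there is none. This sequence depends only on the model of agent $i$. It is nondecreasing, and it tends to infinity by the uniformity just shown.

Divide time into epochs $k=1,2,\dots$. Epoch $k$ consists of $K+1$ slots of length $k$, numbered $h=0,\dots,K$. Let $\bar x_{ih}(k)$ and $\bar\xi_{ih}(k)$ be the averages of $x_i$ and $\xi_i$ over slot $h$. The Laplace transforms of Section \ref{sec:universal} are replaced by the sums
\begin{equation}\label{registers}
\begin{aligned}
 X_{ih}(k+1)&=X_{ih}(k)+\bar x_{ih}(k)-\bar x_{i0}(k),\\
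 w_{ih}(k+1)&=w_{ih}(k)+\bar\xi_{ih}(k)-\bar\xi_{i0}(k),
\end{aligned}
\end{equation}
for $1\le h\le K$, which start from zero. Whatever the motion, $w_{ih}=\sum_jL_{ij}X_{jh}$. Define $\mu_{ih}$ as before for $h\le R$, and put $\mu_{ih}(k)=w_{i,h-R}(k)$ for $h>R$. Define $\hat d_i(k)$ by \eqref{dhat} with $\tau=1/k$.

Agent $i$ holds $r_i=0$ until the first epoch that begins with $M_i(k)\ge1$ and $\|\chi_i-\chi_i^*(0)\|\le1$. From then on it uses the slot set-points
\begin{equation}\label{setpoints}
 r_{i0}(k)=\sat_{M_i(k)}F_i(\hat d_i(k)),\qquad r_{ih}(k)=r_{i0}(k)+\sat_1E_{ih}(k),
\end{equation}
where $E_{ih}=\mu_{ih}-X_{ih}$ and $\sat_M$ is the projection onto $[-M,M]$.

By induction, every slot then begins within distance one of the equilibrium of the previous set-point. Hence \eqref{admissible} holds in every slot with $M=M_i(k)$. If $\mu_{ih}(k)$ converges, it follows that
\[
 E_{ih}(k+1)=E_{ih}(k)-\sat_1E_{ih}(k)+o(1).
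\]
For large $k$, $|E_{ih}|$ falls by at least $1/2$ per epoch until it is at most one, and afterwards it is $o(1)$. Thus $X_{ih}$ and $\mu_{ih}$ have the same limit. Induction on $h$ shows that the $w_{ih}$ have the limits given in \eqref{blocks}. Consequently $\hat d_i(k)\to d$, and all set-points \eqref{setpoints} tend to $F_i(d)$.

By \eqref{admissible} and the continuity of $\chi_i^*$, the distance from the state to the new equilibrium at the start of a slot tends to zero. Uniform stability extends this to the whole slot, so $\chi_i(t)\to\chi_i^*(F_i(d))$. We have established the following.

\begin{theorem}\label{thm:general}
Let the agents \eqref{general} satisfy Assumptions \ref{as:graph}--\ref{as:regulator}, and let the task be continuous. Under the controllers \eqref{registers}--\eqref{setpoints}, for all data and all initial agent states, the agent states, the set-points and the sums \eqref{registers} are bounded, and $x_i(t)\to F_i(d)$ for all $i$.
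\end{theorem}

\begin{remark}
No agent needs to know the graph, or the model or speed of any other agent. The slots grow in length, so these controllers are time-varying and lie outside the class considered in Theorem \ref{thm:converse}.
\end{remark}

\section{Example}\label{sec:example}

The example of \cite{Psillakis} has four agents with unknown control directions, data $d^*=(1,2,3,4)$, and an unbalanced graph with $\omega=\frac19(2,2,2,3)$. The transformation \eqref{PI} gives the consensus value $8/3$, which depends on the graph. By Theorem \ref{thm:adaptive}, the same agents with the same sensors can instead reach the arithmetic mean $5/2$, the maximum $4$, or the variance
\[
 F(d)=\frac14\sum_id_i^2-\Big(\frac14\sum_id_i\Big)^2,\qquad F(d^*)=\frac54,
\]
without knowing $\omega$.

The variance is a smooth function of just two averages, yet no regular settling transformation realizes it near $d^*$ on any strongly connected graph. Indeed, $DF(d^*)=\frac14(-3,-1,1,3)$, so Theorem \ref{thm:converse} applies. The vectors $v=(1,-3,0,0)$ and $\tilde v=(0,0,3,-1)$ have disjoint supports and lie in $\ker DF(d^*)$. Differentiating \eqref{sumrule} along both would give
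\[
 \Big(\sum_i\frac{\partial g_i}{\partial c}\Big)D^2F(d^*)(v,\tilde v)=0 .
\]
But $\partial^2F/\partial d_i\partial d_j=-1/8$ for $i\ne j$, so $D^2F(d^*)(v,\tilde v)=1/2$, a contradiction. By Remark \ref{rem:regular}, the transformation of Section \ref{sec:universal} realizes the variance and is regular. The settling condition is therefore the only hypothesis of Theorem \ref{thm:converse} a) that it violates.

\section{Conclusion}\label{sec:conclusion}

For labelled agents that start together on a fixed strongly connected graph of known size, every continuous static task with finite-dimensional data reduces to independent regulation problems, with no communication. Smooth, regular and settling transformations are far more limited. Locally, and under a full-rank condition, they realize exactly the consensus values that solve a nondegenerate sum equation, and a nonlinear PI transformation realizes all of those. Switching graphs, a global form of the converse, and the smallest filter order as a function of $N$ are not settled here.

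\begin{thebibliography}{99}

\bibitem{OFM} R. Olfati-Saber, J. A. Fax, R. M. Murray, Consensus and cooperation in networked multi-agent systems, Proc. IEEE 95 (2007) 215--233.

\bibitem{RenBeard} W. Ren, R. W. Beard, Distributed Consensus in Multi-vehicle Cooperative Control, Springer, 2008.

\bibitem{Nussbaum} R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, Systems Control Lett. 3 (1983) 243--246.

\bibitem{Chen14} W. Chen, X. Li, W. Ren, C. Wen, Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function, IEEE Trans. Automat. Control 59 (2014) 1887--1892.

\bibitem{PengYe} J. Peng, X. Ye, Cooperative control of multiple heterogeneous agents with unknown high-frequency-gain signs, Systems Control Lett. 68 (2014) 51--56.

\bibitem{Psillakis} H. E. Psillakis, PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems, arXiv:1803.09362.

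\bibitem{WPS} Q. Wang, H. E. Psillakis, C. Sun, Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies, arXiv:1805.02932.

\bibitem{GWang} G. Wang, C. Wang, Z. Ding, Y. Ji, Distributed consensus of nonlinear multi-agent systems with mismatched uncertainties and unknown high-frequency gains, arXiv:2006.00762.

\bibitem{Tang} Y. Tang, Multi-agent optimal consensus with unknown control directions, arXiv:2005.10492.

\bibitem{OCPI} A. K. Gkesoulis, H. E. Psillakis, A.-R. Lagos, Optimal consensus via OCPI regulation for unknown pure-feedback agents with disturbances and state delays, IEEE Trans. Automat. Control 67 (2022) 4338--4345.

\bibitem{Altafini} C. Altafini, A system-theoretic framework for privacy preservation in continuous-time multiagent dynamics, arXiv:1904.11246.

\bibitem{Bauso} D. Bauso, L. Giarr\'e, R. Pesenti, Non-linear protocols for optimal distributed consensus in networks of dynamic agents, Systems Control Lett. 55 (2006) 918--928.

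\bibitem{Cortes} J. Cort\'es, Distributed algorithms for reaching consensus on general functions, Automatica 44 (2008) 726--737.

\bibitem{SH} S. Sundaram, C. N. Hadjicostis, Distributed function calculation and consensus using linear iterative strategies, IEEE J. Sel. Areas Commun. 26 (2008) 650--660.

\bibitem{Dieudonne} Y. Dieudonn\'e, S. Dolev, F. Petit, M. Segal, Deaf, dumb, and chatting asynchronous robots, Proc. OPODIS, 2009.

\bibitem{ParkSahai} S. Y. Park, A. Sahai, Network coding meets decentralized control: network linearization and capacity-stabilizability equivalence, arXiv:1308.5045.

\bibitem{ChenGunduz} G. Chen, D. G\"und\"uz, The control plant as a communication channel: implicit communication for decentralized LQG control, arXiv:2605.01903.

\bibitem{SK} J. P. M. Schalkwijk, T. Kailath, A coding scheme for additive noise channels with feedback, Part I, IEEE Trans. Inform. Theory 12 (1966) 172--182.

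\bibitem{Elia} N. Elia, When Bode meets Shannon: control-oriented feedback communication schemes, IEEE Trans. Automat. Control 49 (2004) 1477--1488.

\bibitem{Abelson} H. Abelson, Lower bounds on information transfer in distributed computations, J. ACM 27 (1980) 384--392.

\bibitem{VSL} B. Van Scoy, L. Lessard, A universal decomposition for distributed optimization algorithms, arXiv:2206.07096.

\bibitem{YeJiang} X. Ye, J. Jiang, Adaptive nonlinear design without a priori knowledge of control directions, IEEE Trans. Automat. Control 43 (1998) 1617--1621.

\bibitem{Fenichel} N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, J. Differential Equations 31 (1979) 53--98.

\bibitem{PSZ} J. Pr\"uss, G. Simonett, R. Zacher, On convergence of solutions to equilibria for quasilinear parabolic problems, J. Differential Equations 246 (2009) 3902--3931.

\end{thebibliography}

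\end{document}
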